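# A Three-Step Proof of the One-Run Privacy Audit for Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be audited by training it once on random examples and measuring how close its synthetic samples come to them. Chourasia, Zhao and Javaid (2025) justify this audit with a tail bound on the sum of nearest-neighbor distances under $\epsilon$-differential privacy. Their proof uses record-by-record conditioning, an extremal distribution, stochastic dominance, and the Laplace inversion of a convolution. We prove the same bound, with the same constant and the same conditioning on the output, without any of these. The bound is a product of three factors: the cost of group privacy, the number of ways to assign examples to samples, and the volume of one ball. A separate example shows that the constant cannot be improved.

## 1. Introduction

The output of a private generative model should say little about where its training examples lie. Chourasia et al. (2025) turn this principle into a statistical test. They train on $m$ uniformly random points of $[0,1]^d$, generate $n$ synthetic points, and add up the distances from the training points to their nearest synthetic points. Their main theorem (Theorem 3.1 below) bounds the probability that this sum is at most $\nu$ when the pipeline is $\epsilon$-differentially private ($\epsilon$-DP). This paper gives a simpler proof of their theorem.

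**Proof idea.** We treat the whole audit dataset as one point of $\mathbb{R}^{md}$.

1. Any two datasets are at most $m$ replacements apart, so the posterior density of this point is at most $e^{m\epsilon}$.
2. The datasets with distance sum at most $\nu$ lie in $n^m$ balls of radius $\nu$ for the norm $\sum_i\|z_i\|_2$.
3. Each such ball has volume $\nu^{md}\operatorname{vol}(K)$, where $K$ is the unit ball, and one integral gives $\operatorname{vol}(K)$.

The product $e^{m\epsilon}\cdot n^m\cdot\nu^{md}\operatorname{vol}(K)$ is exactly the bound in the theorem. Appendix A contains the complete proof.

**Comparison with existing work.** The only earlier proof we know is the original one, which studies the $m$ distances separately. Since they are dependent given the output, it has to replace them by independent variables and then find the law of a sum. A volume bound needs no independence, so that work disappears.

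| Task | Chourasia et al. (2025) | This paper |
|---|---|---|
| Use privacy | Posterior of each record given the earlier records | One bound on the joint posterior |
| Handle dependence | Extremal distribution, independent surrogates, and an iterated dominance lemma | Not needed |
| Handle nearest neighbors | Density of each distance, bounded by surface integrals | Union bound |
| Find the constant | Laplace transform of an $m$-fold convolution, inversion, and integration | Volume of one ball |

**Relevance.** One-run analyses usually avoid group privacy, which ignores the independence of the audit examples (Steinke et al., 2023). Our proof shows that for this particular bound nothing is gained by avoiding it.

**Related work.** The dominance argument in the original proof comes from Steinke et al. (2023), who apply it to membership guesses. Mahloujifar et al. (2025) develop one-run audits for $f$-DP. For reconstruction, Balle et al. (2022) bound the success of an attack on one record in terms of its prior success probability. Swanberg et al. (2025) treat many records, and compare the number of successful reconstructions with a sum of Bernoulli variables. Their statistic is a count, whereas the one here is a sum of distances.

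Our ingredients are known. Step 1 is the bound of Dwork et al. (2015) on the max-information of an $\epsilon$-DP algorithm. Step 3 is a classical computation in convex geometry (Pisier, 1989). Its application to mixed norms appears in Kempka & Vybíral (2015, Section 3.2), who credit it to Barthe. We prove both steps here. Group privacy and volume estimates were also combined by Hardt & Talwar (2010), to obtain lower bounds on error. Our contributions are:

1. A short, self-contained proof of the theorem of Chourasia et al. from these ingredients.
2. An example, not needed for the proof, showing that their constant is optimal.

## 2. Background

Fix integers $m,n,d\ge1$ and a real number $\epsilon\ge0$. A dataset is a point $x=(x_1,\dots,x_m)$ of the unit-volume cube $Q=[0,1]^{m\times d}$. An output is a point $s=(s_1,\dots,s_n)$ of $\mathbb{R}^{n\times d}$. We write $\sigma_d=2\pi^{d/2}/\Gamma(d/2)$ for the area of the unit sphere in $\mathbb{R}^d$.

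**Definition 2.1** (Differential Privacy (Dwork et al., 2006))**.** A randomized algorithm $\mathcal{A}$ on $Q$ is $\epsilon$-DP if

$$\Pr[\mathcal{A}(x)\in B]\le e^{\epsilon}\Pr[\mathcal{A}(x')\in B]\tag{1}$$

whenever $B$ is measurable and $x'$ is obtained from $x$ by replacing one record.

We also recall what conditioning on an output means. Let $\mathbf{X}$ be uniform on $Q$, and let $\mu$ be the law of $\mathbf{S}=\mathcal{A}(\mathbf{X})$. If $(\mathbf{X},\mathbf{S})$ has a density $f$ with respect to $\mathrm{d}x\,\mathrm{d}\mu(s)$, then $f(\cdot,s)$ is the *posterior density* of $\mathbf{X}$ given $\mathbf{S}=s$. Like any conditional law, it is determined only outside a $\mu$-null set of outputs. On the null set where $f(\cdot,s)$ does not integrate to one, we take it to be the uniform density $1$.

## 3. Auditing Process

The auditor of Chourasia et al. draws $\mathbf{X}$ uniformly from $Q$, runs $\mathcal{A}$ once to obtain $\mathbf{S}$, and computes $\hat\nu(\mathbf{X},\mathbf{S})$, where

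$$\hat\nu(x,s)=\sum_{i=1}^m\min_{j\in[n]}\|x_i-s_j\|_2 .$$

Small values are evidence against privacy, by the following theorem.

**Theorem 3.1** (Main Result of Chourasia et al. (2025))**.** *Suppose that $\mathcal{A}:Q\to\mathbb{R}^{n\times d}$ is $\epsilon$-DP, $\mathbf{X}$ is uniform on $Q$, and $\mathbf{S}=\mathcal{A}(\mathbf{X})$. For every $\nu\ge0$ and every $s$ in the support of $\mathbf{S}$,*

$$\Pr\big[\hat\nu(\mathbf{X},\mathbf{S})\le\nu\,\big|\,\mathbf{S}=s\big]\;\le\; b_\epsilon(\nu):=\frac{1}{(md)!}\left(2\pi^{d/2}\,n\,e^{\epsilon}\,\nu^d\,\frac{\Gamma(d)}{\Gamma(d/2)}\right)^m .$$

At significance level $\beta\in(0,1)$, their auditor reports

$$\epsilon_{\text{lower}}=\max\left\{0,\ \frac1m\log\frac{\beta}{b_0(\hat\nu)}\right\}.$$

If this exceeds $\epsilon$, then $b_\epsilon(\hat\nu)<\beta$, so $\hat\nu$ is below the solution $\nu$ of $b_\epsilon(\nu)=\beta$. Averaging Theorem 3.1 over $s$ shows that, for an $\epsilon$-DP algorithm, this happens with probability at most $\beta$.

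## 4. An Example

Our proof uses two inequalities, group privacy and a union bound. The next result, also proved in Appendix A, shows that both can be nearly exact at once.

**Proposition 4.1.** *Let $\nu>0$ be small enough that $[0,1]^d$ contains $n$ disjoint closed Euclidean balls of radius $\nu$, and let $\alpha$ be their total volume. Some $\epsilon$-DP algorithm has an output $s$ of positive probability with*

$$\Pr\big[\hat\nu(\mathbf{X},\mathbf{S})\le\nu\,\big|\,\mathbf{S}=s\big]=\frac{b_\epsilon(\nu)}{\big(1+(e^\epsilon-1)\alpha\big)^m}.$$

The denominator tends to $1$ as $\nu\to0$. Hence, whatever $m,n,d,\epsilon$ are, Theorem 3.1 becomes false if its right side is multiplied by a constant less than $1$.

## 5. Conclusion and Future Work

The nearest-neighbor audit rests on a density bound and a volume. Group privacy supplies the factor $e^{m\epsilon}$, the choice of neighbors supplies $n^m$, and the rest of the formula is the volume of a ball.

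**Future work.** The argument is suited to pure DP. Under $(\epsilon,\delta)$-DP, making $m$ replacements multiplies $\delta$ by $1+e^\epsilon+\dots+e^{(m-1)\epsilon}$, which is too costly for large $m$. An equally short proof of a useful bound in that setting would need another idea.

## A. Deferred Proofs

**Theorem 3.1** (restated)**.** *If $\mathcal{A}$ is $\epsilon$-DP, $\mathbf{X}$ is uniform on $Q$, and $\mathbf{S}=\mathcal{A}(\mathbf{X})$, then $\Pr[\hat\nu(\mathbf{X},\mathbf{S})\le\nu\mid\mathbf{S}=s]\le b_\epsilon(\nu)$ for every $\nu\ge0$ and every $s$ in the support of $\mathbf{S}$.*

*Proof.* **Step 1: the posterior density is at most $e^{m\epsilon}$.** Any $x,x'\in Q$ are at most $m$ replacements apart, so (1) gives $\Pr[\mathcal{A}(x)\in B]\le e^{m\epsilon}\Pr[\mathcal{A}(x')\in B]$. Averaging over $x'$ gives $\Pr[\mathcal{A}(x)\in B]\le e^{m\epsilon}\mu(B)$. So for every measurable set $E$ of pairs $(x,s)$, with sections $E_x=\{s:(x,s)\in E\}$,

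$$\Pr[(\mathbf{X},\mathbf{S})\in E]=\int_Q\Pr[\mathcal{A}(x)\in E_x]\,\mathrm{d}x\le e^{m\epsilon}\int_Q\mu(E_x)\,\mathrm{d}x .$$

By the Radon–Nikodym theorem, $(\mathbf{X},\mathbf{S})$ has a density $f\le e^{m\epsilon}$ with respect to $\mathrm{d}x\,\mathrm{d}\mu(s)$. The posterior density is $f(\cdot,s)$.

**Step 2: the event lies in $n^m$ balls.** On $(\mathbb{R}^d)^m$, let $N(z)=\sum_i\|z_i\|_2$ and $K=\{z:N(z)\le1\}$. Choosing a nearest neighbor $s_{j_i}$ for each $x_i$ shows that

$$\hat\nu(x,s)\le\nu\iff x\in(s_{j_1},\dots,s_{j_m})+\nu K\ \text{ for some }(j_1,\dots,j_m)\in[n]^m.\tag{2}$$

Each of these $n^m$ sets has volume $\nu^{md}\operatorname{vol}(K)$. By Step 1,

$$\Pr\big[\hat\nu(\mathbf{X},\mathbf{S})\le\nu\,\big|\,\mathbf{S}=s\big]\le e^{m\epsilon}\,n^m\,\nu^{md}\operatorname{vol}(K).\tag{3}$$

**Step 3: the volume of the ball.** We have

$$\begin{aligned}
(md)!\,\operatorname{vol}(K)&=\int_0^\infty e^{-t}\operatorname{vol}(tK)\,\mathrm{d}t&&\big(\operatorname{vol}(tK)=t^{md}\operatorname{vol}(K)\big)\\
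&=\int_{\mathbb{R}^{md}}e^{-N(z)}\,\mathrm{d}z&&\big(\text{Fubini, as } z\in tK\iff t\ge N(z)\big)\\
&=\left(\int_{\mathbb{R}^d}e^{-\|y\|_2}\,\mathrm{d}y\right)^m&&\big(\text{the integrand is a product}\big)\\
&=\left(\sigma_d\int_0^\infty r^{d-1}e^{-r}\,\mathrm{d}r\right)^m&&\big(\text{polar coordinates}\big).
\end{aligned}$$

The last expression is $\big(2\pi^{d/2}\,\Gamma(d)/\Gamma(d/2)\big)^m$, so the right side of (3) equals $b_\epsilon(\nu)$. ∎

*Remark (outputs of probability zero).* The proof gives one version of the posterior for which the bound holds for all $s$ and $\nu$ at once. The original proof works with likelihoods $p(s\mid x)$ that satisfy (1) pointwise, and defines the posterior by Bayes' formula. The bound holds for that version too, wherever it is defined, because Step 1 then reads

$$p(x\mid s)=\frac{p(s\mid x)}{\int_Q p(s\mid x')\,\mathrm{d}x'}\le e^{m\epsilon}.$$

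*Proof of Proposition 4.1.* The construction uses exponential weights, as in McSherry & Talwar (2007), to produce a posterior resembling the two-level density of Chourasia et al. (2025).

Let $s$ list the centers of the balls, let $U$ be their union, and let $k(x)=\#\{i:x_i\notin U\}$. The algorithm outputs $s$ with probability $q(x)=\frac12e^{-\epsilon k(x)}$, and otherwise outputs a fixed $s'\ne s$.

If $x$ and $x'$ differ in one record, then $e^{-\epsilon}q(x')\le q(x)\le e^{\epsilon}q(x')$. Since $q(x')\le1-q(x')$, we also have

$$1-q(x)\le 1-q(x')+(1-e^{-\epsilon})\,q(x')\le(2-e^{-\epsilon})\big(1-q(x')\big)\le e^{\epsilon}\big(1-q(x')\big).$$

So the algorithm is $\epsilon$-DP.

Independence of the records gives $\Pr[\mathbf{S}=s]=\frac12\big(\alpha+e^{-\epsilon}(1-\alpha)\big)^m$. On $U^m$ we have $q=\frac12$, so the posterior density there equals $e^{m\epsilon}/\big(1+(e^\epsilon-1)\alpha\big)^m$. The $n^m$ sets in (2) lie in distinct products of the balls, so they are disjoint subsets of $U^m$. Multiplying the density by their total volume $n^m\nu^{md}\operatorname{vol}(K)=b_0(\nu)$ gives the claim. ∎
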